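# Generalization for Least Squares Regression With Spikes Learned From the Same Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Sonthalia (2024) computed the risk of least squares for a design made of a noise matrix and one independent spike. In a trained network, however, the spikes are built from the data that generate the noise. We determine the risk when the spikes, the labels and the test distribution are arbitrary functions of $k$ adaptively chosen matrix–vector products with a Gaussian noise matrix. The formula covers $r$ spikes of any strength, with or without regularization. When the test covariance is comparable to the training covariance, its relative error is $O(n^{-1/2}+(k+r)/n)$, and this order is sharp. We then derive the limiting test error of a two-layer network whose gradient step and ridge readout use the same sample, for step sizes $n^\alpha$ with any $\alpha<1/2$.

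## 1 Introduction

Precise risk formulas for least squares now cover many designs with independent rows (Hastie et al., 2022; Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024). Learned features are harder. One gradient step on the first layer of a network adds a few large rank-one terms to its feature matrix (Ba et al., 2022; Moniri et al., 2023). Li and Sonthalia (2024) modelled this by
$$X=\theta vu^T+A,$$
with $A$ a noise matrix, and computed the risk for two regression targets in their Theorems 3 and 4. Their spike is independent of $A$. They left open the dependence between spike and bulk, the true bulk spectrum of a network, and the case of several spikes or steps.

The dependence comes in two strengths. If $v$ is an entrywise function of $Aw$ for a fixed $w$, the rows of $X$ are still independent. If $w$ is learned from the same sample, each row of the spike depends on every row of $A$ and on every label. The network analyses cited above avoid the second situation by splitting the sample. We treat both.

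**Contributions**

1. We give a risk formula for spikes and labels that depend on the bulk through up to $o(n)$ adaptive matrix–vector products (Theorem 1). It requires no bound on spike strength and no regularity of the dependence.
2. We recover both models of Li and Sonthalia (2024) as the case with no products (Corollary 1). We also show that dependence changes the risk at leading order (Corollary 2).
3. We compute the test error of the actual nonlinear network after one gradient step without sample splitting, for any fixed number of spikes (Theorem 2).

**Other Related Works** Kausik et al. (2024) treat independent signals of fixed rank. Li and Sonthalia (2025) treat one independent Gaussian spike with misspecified targets. Hachem et al. (2013) give resolvent equivalents for noise plus a deterministic matrix of bounded norm.

For networks with a fresh sample for the readout, Moniri et al. (2023) compute the test error with one or two spikes. Cui et al. (2024) and Dandi et al. (2024) treat steps of order $\sqrt n$ in our normalization. The preprint arXiv:2612.49118 obtains the test error for random features plus a finite-rank term from a Gaussian surrogate. Moniri and Hassani (2026) describe the weights after two steps, including steps on a reused batch. We know of no earlier test error formula for a large step and a readout that share their sample.

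Our proofs use Gaussian conditioning from the analysis of message passing (Bolthausen, 2014; Bayati and Montanari, 2011) and the query model of Simchowitz et al. (2018). For the network, we condition on the inputs and use the independence of the neurons, as in Louart et al. (2018) and Jacot et al. (2020). Writing the test error as a derivative of the training objective follows Hu and Lu (2023) and Moniri et al. (2023).

**Paper structure** Section 2 gives background and explains the difficulty. Section 3 defines the model, Section 4 states the results, and Section 5 discusses their limits. The proofs are in the appendices.

## 2 Challenges With Dependent Spikes

### 2.1 Random Matrix Theory Background

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Let $c=d/n$ and let $\lambda$ be the ridge penalty. For a constant $K\ge1$ we assume
$$1/K\le c\le K,\qquad 0\le\lambda\le K,\qquad \lambda+|c-1|\ge 1/K. \tag{2.1}$$

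**Definition 1 (Effective Penalty).** For $\lambda>0$, let $\lambda_*>0$ solve $1-\lambda/\lambda_*=c/(1+\lambda_*)$. For $\lambda=0$, let $\lambda_*=(c-1)_+$. Put
$$\rho=1-\frac{c}{1+\lambda_*},\qquad \chi=\frac{c}{(1+\lambda_*)^2}.$$

Thus $\lambda=\rho\lambda_*$. Let $G\in\mathbb R^{n\times d}$ have i.i.d. $N(0,1/n)$ entries. For $\lambda>0$ set $R=(G^TG+\lambda I)^{-1}$ and $\tilde R=I-GRG^T$. The Marchenko–Pastur values of four traces are
$$\tfrac1n\operatorname{Tr}\rho R\approx1-\rho,\qquad \tfrac1n\operatorname{Tr}\tilde R/\rho\approx1,\qquad \tfrac1n\operatorname{Tr}(\rho R)^2\approx\tfrac1n\operatorname{Tr}GR^2G^T\approx\frac{\chi}{1-\chi}. \tag{2.2}$$
The first two are the usual fixed-point equations. The last two follow by differentiation, since $d\rho/d\lambda=\chi/(1-\chi)$.

### 2.2 Challenges With Dependence

Formulas for independent rows express the risk through population moments. Corollary 2 gives two problems with the same test distribution, up to rotation, and different limiting risks. A formula must therefore record how the spike was obtained.

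A second difficulty is size. Learned spikes diverge with $n$, so an additive resolvent estimate is of no use once multiplied by the spike strength. We need an estimate in which that strength does not appear.

## 3 Problem Setting

### 3.1 Data Model

The *bulk* $A\in\mathbb R^{n\times d}$ has i.i.d. $N(0,1/n)$ entries. A procedure, with its own randomness independent of $A$, makes $k$ *queries*. A right query chooses $q\in\mathbb R^d$ and receives $Aq$. A left query chooses $q\in\mathbb R^n$ and receives $A^Tq$. Each choice is any measurable function of the past.

Let $\mathcal F$ be generated by the procedure's randomness and all the answers. The design is
$$X=Z+A,\qquad Z=\sum_{j=1}^r v_ju_j^T,$$
where $v_j\in\mathbb R^n$ and $u_j\in\mathbb R^d$ are arbitrary $\mathcal F$-measurable vectors.

Independent spikes need no queries, and scores $v_j=f_j(Aw)$ need one. Running $t$ steps of gradient descent on any loss of the form $\mathcal L(Aw)$ needs $2t$.

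### 3.2 Target Functions

The labels are $y=y_0+X\beta_0$, with $y_0\in\mathbb R^n$ and $\beta_0\in\mathbb R^d$ arbitrary and $\mathcal F$-measurable. Label noise $\varepsilon$ is part of the procedure's randomness. The *signal-only* target has $y_0=Z\beta_*+\varepsilon$ and $\beta_0=0$. The *signal-plus-noise* target has $y_0=\varepsilon$ and $\beta_0=\beta_*$. A nonlinear single-index target costs one query.

### 3.3 Least Squares Estimation and Risk

We study
$$\hat\beta=\arg\min_\beta\ |y-X\beta|^2+\lambda|\beta|^2,$$
with $\hat\beta=X^\dagger y$ when $\lambda=0$. The *risk* is any $\mathcal F$-measurable quadratic
$$\mathcal R(\beta)=|y'-X'\beta|^2,\qquad T=X'^TX'.$$
Every mean squared test error has this form, with $T$ the second-moment matrix of the test features.

Let $P$ project onto the orthogonal complement of the left queries, and $Q$ onto that of the right queries. Define
$$M=Z+A-PAQ,\qquad H=M^TM+Q+\lambda_*I.$$
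Lemma 1 shows that $M=\mathbb E[X\mid\mathcal F]$.

Let $\mathcal U\subset\mathbb R^d$ be spanned by the right queries, the answers to left queries, the $u_j$ and $\beta_0$. Its dimension is at most $m:=k+r+1$. Let $\bar t$ be the mean eigenvalue of $T$ compressed to $\mathcal U^\perp$, and put
$$\Lambda=\|H^{-1/2}TH^{-1/2}\|/\bar t.$$
We assume that $\bar t>0$ and that $H$ is invertible. The latter is automatic unless $\lambda=0$ and $c<1$. Since $H$ is comparable to $\mathbb E[X^TX\mid\mathcal F]+\lambda_*I$, the number $\Lambda$ measures the shift from training to test features. It stays bounded when training and test spikes grow together.

## 4 Generalization Error

For $\beta\in\mathbb R^d$ let $f(\beta)=y_0-M(\beta-\beta_0)$, and define
$$L(\beta)=|Pf(\beta)|^2+|Q(\beta-\beta_0)|^2,\qquad J(\beta)=|(I-P)f(\beta)|^2,$$
$$\bar\beta=\arg\min_\beta\ L(\beta)+\rho^{-1}J(\beta)+\lambda_*|\beta|^2. \tag{4.1}$$
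When $\rho=0$, we minimize $L+\lambda_*|\beta|^2$ over the minimizers of $J$. The solution lies in $\mathcal U$, so (4.1) has at most $m$ unknowns.

**Theorem 1 (Risk for Dependent Spikes).** *There is $C=C(K)$ such that the following holds under (2.1) whenever $m\le n/C$. Let*
$$\bar{\mathcal R}=\mathcal R(\bar\beta)+\bar t\,\frac{\chi}{1-\chi}\,L(\bar\beta).$$
*Then, almost surely,*
$$\mathbb E\big[(\mathcal R(\hat\beta)-\bar{\mathcal R})^2\,\big|\,\mathcal F\big]^{1/2}\le C\Big(\sqrt{\frac{\Lambda}{n}}+\frac{m\Lambda}{n}\Big)\,\bar{\mathcal R}.$$

The term $\rho^{-1}J$ is the effect of reusing the sample. Residuals along the left queries receive the weight $1/\rho>1$. For the minimum-norm interpolator this weight is infinite.

**Sharpness.** Take $c=1/4$, $\lambda=0$, $Z=0$, a fixed unit vector $y$, and $\mathcal R(\beta)=|\beta|^2$. Then $|\hat\beta|^2$ is a $\mathrm{Beta}(\frac d2,\frac{n-d}2)$ variable times an independent $n/\chi^2_{n-d+1}$ variable. It has mean $d/(n-d-1)$ and fluctuations of order $n^{-1/2}$. If the first $k$ coordinate vectors are queried, then $\mathbb E\bar{\mathcal R}=\frac{k}{n-k-1}+\frac13(1-\frac kn)$. This exceeds the true mean by at least $\frac{2k}{3n}-O(\frac1n)$. So both error terms are needed.

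### Independent Spikes

Li and Sonthalia (2024) take the design $\theta_{trn}vu^T+A_{trn}$, with unit vectors $u,v$, bulk variance $\tau_{trn}^2/d$, label noise variance $\tau_\varepsilon^2$ and penalty $\mu^2$. Their bulk has i.i.d. entries and is rotationally invariant, so it is Gaussian by Maxwell's theorem. Set $\iota=0$ for the signal-only target and $\iota=1$ for the signal-plus-noise target. Their risk is $\mathbb E\,\mathcal R(\hat\beta)$, where
$$\mathcal R(\beta)=\frac{\theta_{tst}^2}{n_{tst}}\big(u^T(\beta-\beta_*)\big)^2+\frac{\tau_{tst}^2}{d}|\beta-\iota\beta_*|^2.$$
Put
$$\gamma=\frac{c\theta_{trn}^2}{\tau_{trn}^2},\qquad \gamma'=\frac{d\theta_{tst}^2}{n_{tst}\tau_{tst}^2},\qquad \lambda=\frac{c\mu^2}{\tau_{trn}^2},\qquad s^2=\frac{d\tau_\varepsilon^2}{\tau_{trn}^2}.$$

**Corollary 1 (Signal Only and Signal Plus Noise).** *Assume (2.1), $n\ge C$ and $\Lambda_0:=1+\gamma'/(1+\gamma)\le n$. Let*
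$$\beta^\circ=\frac{\gamma+\iota}{\gamma+1+\lambda_*}uu^T\beta_*+\frac{\iota}{1+\lambda_*}(I-uu^T)\beta_*.$$
*Then, with relative error $O(\sqrt{\Lambda_0/n})$, the risk $\mathbb E\,\mathcal R(\hat\beta)$ equals*
$$\mathcal R(\beta^\circ)+\frac{\tau_{tst}^2}{d}\frac{\chi}{1-\chi}\Big(s^2+\gamma\big(u^T(\beta^\circ-\beta_*)\big)^2+|\beta^\circ-\iota\beta_*|^2\Big).$$

*Proof.* Divide the data by $\tau_{trn}/\sqrt c$ and apply Theorem 1 with $k=0$. Here $P$ and $Q$ are identities, $M=\sqrt\gamma vu^T$, $\bar t=\tau_{tst}^2/d$ and $\Lambda\le\Lambda_0$. The rescaled noise $\varepsilon$ has covariance $s^2I/n$, and $\bar\beta=\beta^\circ+H^{-1}M^T\varepsilon$. The last term is centered, and $\mathbb E|H^{-1/2}M^T\varepsilon|^2\le s^2/n$. It changes $\mathbb E\mathcal R(\bar\beta)$ by at most $\Lambda\bar ts^2/n$ and $\mathbb EL(\bar\beta)$ by $O(s^2/n)$. ∎

Their hypotheses give $\gamma'=o(n)$, so the error vanishes on their whole range. We need no condition on $\theta_{trn}$, and both targets may be regularized.

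There are two differences from their statements. First, for $\iota=1$, $\mu=0$ and $c>1$, the bias along the test spike carries the factor $(1-1/c)^2$, where their Theorem 3 has $1-1/c$. Our formula agrees with Theorem 1 of Li and Sonthalia (2025). Second, we do not resolve their terms of relative order $1/d$. Their remainder $o(1/d)$ cannot hold as stated: with no spike, equal variances and $c<1$, the exact risk is $\tau_\varepsilon^2d/(n-d-1)$, which differs from $\tau_\varepsilon^2c/(1-c)$ at order $1/d$.

### A Spike Learned From the Labels

Let $y$ be a fixed unit vector, representing pure label noise. Let $Z=\theta(Aw)u^T$, with $\theta$ fixed and $u$ a fixed unit vector. On fresh features of the same form, the excess risk is $\mathcal R(\beta)=|\beta+\theta(u^T\beta)w|^2$.

**Corollary 2 (Cost of Reuse).** *Let $\lambda=0$ and $d/n\to c>1$. If $w\perp u$ is a fixed unit vector, then $\mathcal R(\hat\beta)\to1/(c-1)$ in probability. If $w=A^Ty/|A^Ty|$, then*
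$$\mathcal R(\hat\beta)\to\frac1{c-1}\Big(1+\frac{\theta^2(c-1)^2}{(c+\theta^2(c-1))^2}\Big).$$

*Proof.* Query $w$ on the right. In the second case, first query $y$ on the left. In both cases $M=Aw(w+\theta u)^T$, $u^Tw\to0$, $\bar t=1$, $\Lambda=O(1)$ and $\chi\to1/c$.

In the first case $y^TAw\to0$, so $\bar\beta\to0$ and $L\to1$.

In the second case $y^TAw\to\sqrt c$ and $|PAw|\to1$. Write $\bar\beta=b_1w+b_2u$. In the limit, $J=0$ forces $b_1+\theta b_2=c^{-1/2}$, and (4.1) minimizes $(c-1)b_1^2+cb_2^2$. Hence $b_2=c^{-1/2}\theta(c-1)/(c+\theta^2(c-1))$. Both $\mathcal R(\bar\beta)$ and $L(\bar\beta)$ tend to $1/c+b_2^2$. ∎

### The Two-Layer Network Without Sample Splitting

We follow the setup of Moniri et al. (2023), but use one sample throughout. The inputs are $x_i\sim N(0,I_p)$ and the width is $d$, with $p/n\to\phi$ and $d/n\to c$ in $(0,\infty)$. The labels are $y_i=\sigma_*(w_*^Tx_i)+\varepsilon_i$, where $|w_*|=1$, $\sigma_*$ is Lipschitz and $\varepsilon_i\sim N(0,\tau_\varepsilon^2)$.

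The activation $\sigma$ has bounded derivatives of every positive order. With $G\sim N(0,1)$, put $\mu_k=\mathbb E\sigma^{(k)}(G)$. We assume $\mathbb E\sigma(G)=\mathbb E\sigma_*(G)=0$ and $\mu_1\neq0$.

The weights $w_j$ are uniform on the unit sphere, and $\zeta_j\sim N(0,1/d)$. The initial output is $\hat y(x)=d^{-1/2}\sum_j\zeta_j\sigma(w_j^Tx)$. One gradient step gives
$$w_j^+=w_j+\frac{\eta\zeta_j}{n}\sum_{i=1}^n\big(y_i-\hat y(x_i)\big)\sigma'(w_j^Tx_i)\,x_i.$$
We then minimize $\frac1n|y-F\beta|^2+\lambda|\beta|^2$, where $F_{ij}=\sigma(x_i^Tw_j^+)$ uses the **same** inputs and $\lambda>0$ is fixed. Let $\mathcal L_{te}$ be the mean squared error of this network on $n$ fresh points.

Suppose that, for some $\ell\ge0$,
$$\eta^kd^{(1-k)/2}/k!\to D_k\in(0,\infty]\quad(1\le k\le\ell),\qquad \eta^{\ell+1}d^{-\ell/2}\to0. \tag{4.2}$$
Every $\eta=\eta_0n^\alpha$ with $\alpha<1/2$ satisfies this for one $\ell$, including the critical exponents at which a new spike appears. Set $D_0=1$. The limit has three ingredients.

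*The bulk.* Let $\nu$ be the limiting spectral law of the $n\times n$ matrix $(x_i^Tx_l/n)$. Put $a_0=c(\mathbb E\sigma(G)^2-\mu_1^2)$, $a_1=c\mu_1^2/\phi$ and $h(s)=a_0+a_1s$. Define $\kappa>0$ and $\kappa'$ by
$$c\Big(1-\frac\lambda\kappa\Big)=\int\frac{h}{h+\kappa}d\nu,\qquad \kappa'=\frac{a_0+a_1\phi-\int\frac{a_1^2s(h+2\kappa)}{(h+\kappa)^2}d\nu}{c-\int\frac{h^2}{(h+\kappa)^2}d\nu}.$$
Take $\lambda_*,\rho,\chi$ from Definition 1 with ratio $\phi$ and penalty $\lambda'=(a_0+\kappa)/a_1$.

*The spikes.* Let $G,G',G_*,G_1,G_2$ be independent standard normals, and let $y=\sigma_*(G_*)+\varepsilon$. Assume $Y:=\mathbb Ey^2>0$. Put
$$S=\mu_1\big(\mathbb E[yG_*]\,G_*+\sqrt{\phi Y}G_1\big),\qquad \omega=\phi Y\operatorname{Var}\sigma'(G),\qquad \pi_0=\mu_2\sqrt{c/(2\phi)}\,G_2,$$
$$\pi_k(s,z)=\mathbb E\big[\sigma^{(k)}(G)\big(s+\phi z\,\sigma'(G)+\sqrt\omega\,G'\big)^k\big]\qquad(k\ge1).$$

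*A quadratic problem in $\ell+3$ variables.* For $\theta_1,\theta_2,q_0,\dots,q_\ell\in\mathbb R$, let
$$f_{trn}=y-\theta_1G_*-\theta_2\big(G_1+\sqrt{\phi/Y}\,y\big)-q_0\pi_0-\sum_{k=1}^\ell q_k\pi_k(S,y),$$
$$f_{tst}=y-\theta_1G_*-\theta_2G_1-q_0\pi_0-\sum_{k=1}^\ell q_k\pi_k(S,0).$$
With $\Gamma=(\mathbb EG^{k+l})_{0\le k,l\le\ell}$ and $1/\infty=0$, define
$$J=\frac{(\mathbb E\,yf_{trn})^2}{Y},\qquad L=\mathbb Ef_{trn}^2-J,\qquad N=\theta_1^2+\theta_2^2+a_1\sum_{k,l=0}^\ell(\Gamma^{-1})_{kl}\frac{q_kq_l}{D_kD_l}.$$

**Theorem 2 (Test Error Without Sample Splitting).** *Assume (4.2) and $\mu_1,\dots,\mu_\ell\ne0$. Evaluate these quantities at the unique minimizer of $L+J/\rho+\lambda_*N$, and put $V=L\chi/(1-\chi)$. Then, in probability,*
$$\mathcal L_{te}\to\mathbb Ef_{tst}^2+V+\kappa'\left[\frac{N+V}{a_1}+\frac{a_0}{(a_0+\kappa)^2}\Big(J+\frac{\rho^2L}{1-\chi}\Big)\right].$$

The $k$th spike has score $\pi_k(S,y)$ on a training point and $\pi_k(S,0)$ on a test point. For example,
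$$\pi_1(S,y)=\mu_1S+\phi\,\mathbb E[\sigma'(G)^2]\,y.$$
Each training feature vector thus contains a copy of its own label, and that copy is absent at test time. The term $\omega$ reflects the growth of the neuron norms, an effect also present in the bulk variance of Cui et al. (2024).

**Proof Idea** Given $\mathcal F$, the design is a known low-rank matrix plus a Gaussian block. Eliminating the unexplored directions leaves a saddle-point system in at most $2m$ variables. The spike enters only its off-diagonal blocks, which cancel in the energy identity. This is why the error does not depend on spike strength. For the network, we first average over the neurons with the data fixed. What remains is linear regression on the inputs with a few extra columns computed from three queries, and Theorem 1 applies.

## 5 Limitations and Future Work

**The bulk.** Theorem 1 needs an isotropic Gaussian bulk. It does not cover invariant ensembles with merely uncorrelated entries, a number of queries proportional to $n$, or the point $c=1$, $\lambda=0$.

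**The network.** Theorem 2 concerns one step, a positive penalty, and a smooth activation with $\mu_1,\dots,\mu_\ell\neq0$. Theorem 1 allows many steps, but we have not reduced a nonlinear network trained for several steps to its model. Steps of order $\sqrt n$ without sample splitting also remain open.

## 6 Conclusion

When spikes are computed from the bulk, the risk is governed by a small weighted ridge problem in which the reused sample directions receive extra weight. This extends the independent-spike formulas to dependent spikes of any strength. It also gives the test error of a one-step network trained on a single sample.

## References

- *Asymptotic equivalence of resolvent statistics with data-dependent probes.* arXiv:2612.49118.
- J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu, G. Yang. High-dimensional asymptotics of feature learning. NeurIPS, 2022.
- M. Bayati, A. Montanari. The dynamics of message passing on dense graphs. *IEEE Trans. Inf. Theory*, 2011.
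- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
- C. Cheng, A. Montanari. Dimension free ridge regression. *Ann. Statist.*, 2024.
- H. Cui et al. Asymptotics of feature learning in two-layer networks after one gradient-step. arXiv:2402.04980, 2024.
- Y. Dandi et al. A random matrix theory perspective on the spectrum of learned features and asymptotic generalization capabilities. arXiv:2410.18938, 2024.
- F. Götze, A. Tikhomirov. The rate of convergence of spectra of sample covariance matrices. *Theory Probab. Appl.*, 2010.
- W. Hachem, P. Loubaton, J. Najim, P. Vallet. On bilinear forms based on the resolvent of large random matrices. *Ann. IHP Probab. Stat.*, 2013.
- N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- T. Hastie, A. Montanari, S. Rosset, R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*, 2022.
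- H. Hu, Y. Lu. Universality laws for high-dimensional learning with random features. *IEEE Trans. Inf. Theory*, 2023.
- A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, F. Gabriel. Implicit regularization of random feature models. ICML, 2020.
- C. Kausik, K. Srivastava, R. Sonthalia. Double descent and overfitting under noisy inputs and distribution shift for linear denoisers. *TMLR*, 2024.
- J. Li, R. Sonthalia. Generalization for least squares regression with simple spiked covariances. arXiv:2410.13991, 2024.
- J. Li, R. Sonthalia. Risk phase transitions in spiked regression. arXiv:2510.01414, 2025.
- C. Louart, Z. Liao, R. Couillet. A random matrix approach to neural networks. *Ann. Appl. Probab.*, 2018.
- S. Mei, A. Montanari. The generalization error of random features regression. *Comm. Pure Appl. Math.*, 2022.
- T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression. arXiv:2403.08938, 2024.
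- B. Moniri, H. Hassani. Feature learning in linear-width two-layer networks: two vs. one step of gradient descent. arXiv:2605.17767, 2026.
- B. Moniri, D. Lee, H. Hassani, E. Dobriban. A theory of non-linear feature learning with one gradient step in two-layer neural networks. arXiv:2310.07891, 2023.
- M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
- J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.

## A Proof of Theorem 1 (Dependent Spikes)

We work conditionally on $\mathcal F$, so "fixed" means $\mathcal F$-measurable. We take $\lambda>0$ until the end. For a random quantity, $O(a)$ means that its $L^q$ norm is at most $C(K,q)a$ for each fixed $q$ and large $n$. By Hölder's inequality such bounds can be multiplied, and only finitely many $q$ are needed. Put
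$$\epsilon=\sqrt{m/n},\qquad \epsilon_0=n^{-1/2}+m/n.$$

Definition 1 gives
$$\max(\lambda,c-1)\le\lambda_*\le\lambda+c,\qquad \rho\ge\max\Big(1-c,\frac{\lambda}{\lambda+c}\Big),\qquad 1-\chi=\frac{\lambda_*+\rho}{1+\lambda_*}.$$
So (2.1) implies $\chi/(1-\chi)\asymp1$ and
$$\rho\gtrsim1\ \text{ unless }c\ge1+\tfrac1{2K},\qquad \lambda_*\gtrsim1\ \text{ unless }c\le1-\tfrac1{2K}. \tag{A.1}$$

### A.1 Step 1: Condition on the queries

**Lemma 1.** *The matrix $M$ is $\mathcal F$-measurable. Given $\mathcal F$, the design $X$ has the law of $M+PGQ$, where $G$ has i.i.d. $N(0,1/n)$ entries.*

*Proof.* The matrix $A-PAQ=(I-P)A+PA(I-Q)$ is determined by the answers. Suppose inductively that the unrevealed part of $A$ has the law of $PGQ$. A right query $q$ reveals nothing if $Qq=0$. Otherwise let $\hat q=Qq/|Qq|$ and write
$$PGQ=PG\hat q\hat q^T+PG(Q-\hat q\hat q^T).$$
The two terms are independent, and the query reveals exactly the first. Left queries are symmetric. ∎

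### A.2 Step 2: Eliminate the unexplored directions

Let $\mathcal V\subset\mathbb R^n$ be spanned by the left queries, the answers to right queries, the $v_j$ and $y_0$. Then $\dim\mathcal V\le m$. In the decompositions $\mathcal V\oplus\mathcal V^\perp$ and $\mathcal U\oplus\mathcal U^\perp$,
$$X=\begin{pmatrix}M+PG_{11}Q&PG_{12}\\ G_{21}Q&G_{22}\end{pmatrix},$$
with independent Gaussian blocks. Write $\hat\beta-\beta_0=(b_1,b_2)$ and $y-X\hat\beta=(\rho\alpha,e_2)$. Let
$$R=(G_{22}^TG_{22}+\lambda I)^{-1},\qquad \tilde R=I-G_{22}RG_{22}^T.$$

The second blocks of the residual and of the normal equations are
$$e_2=-G_{21}Qb_1-G_{22}b_2,\qquad \rho G_{12}^TP\alpha+G_{22}^Te_2=\lambda b_2.$$
Therefore
$$b_2=Wz,\qquad W=\big(\rho RG_{12}^T,\ -RG_{22}^TG_{21}\big),\qquad z=(P\alpha,Qb_1).$$
Define
$$E_1=\rho G_{12}RG_{12}^T-(1-\rho)I,\qquad E_2=\rho^{-1}G_{21}^T\tilde RG_{21}-I,$$
$$E_3=G_{11}-G_{12}RG_{22}^TG_{21},\qquad E_4=W^TW-\tfrac{\chi}{1-\chi}I.$$
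Substituting $b_2$ and $e_2$ into the first blocks gives the exact system
$$\mathcal A\alpha+(M+PE_3Q)b_1=y_0,\qquad (M+PE_3Q)^T\alpha-\mathcal Bb_1=\lambda_*\beta_0, \tag{A.2}$$
where
$$\mathcal A=\rho I+(1-\rho)P+PE_1P,\qquad \mathcal B=\lambda_*I+Q+QE_2Q.$$

When $E_1=E_2=E_3=0$, this is the optimality condition of (4.1). Its solution is
$$\bar b=\bar\beta-\beta_0,\qquad \bar\alpha=Pf(\bar\beta)+\rho^{-1}(I-P)f(\bar\beta).$$
With $\bar z=(P\bar\alpha,Q\bar b)$, we have $|\bar z|^2=L(\bar\beta)=:L$.

### A.3 Step 3: Estimate the random blocks

We use three known facts.

* **(F1)** If $G$ is an $a\times(a+s)$ standard Gaussian matrix and $s\ge4$, then $\mathbb P\big(\|G^\dagger\|\ge te\sqrt{a+s}/(s+1)\big)\le t^{-s}$ for $t\ge1$ (Halko et al., 2011).
* **(F2)** For aspect ratios in a compact subset of $(0,\infty)$, the expected spectral distribution of a Gaussian sample covariance matrix is within $Cn^{-1/2}$ of the Marchenko–Pastur law in Kolmogorov distance (Götze and Tikhomirov, 2010).
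* **(F3)** Let $G,G'$ be independent, with at most $m$ rows, $O(n)$ columns and i.i.d. $N(0,1/n)$ entries. For fixed $B$, the matrices $GBG^T-\frac1n(\operatorname{Tr}B)I$ and $GBG'^T$ have norm $O(\epsilon\|B\|)$. Their bilinear forms in fixed unit vectors are $O(n^{-1/2}\|B\|)$. This is the Hanson–Wright inequality with a net of the unit sphere.

**Lemma 2.** *Each $E_i$ has norm $O(\epsilon)$, and its bilinear forms in fixed unit vectors are $O(\epsilon_0)$. The inverses of $(1-\rho)I+E_1$ and $I+E_2$ have norm $O(1)$.*

*Proof.* Let $G_{22}$ be $n'\times d'$, with least positive singular value $s_0$. By (2.1) and (F1), $(s_0^2+\lambda)^{-1}=O(1)$. Moreover $s_0^2+\lambda\ge c_1$ outside an event of exponentially small probability, for a small constant $c_1$.

On $\ker G_{22}$ we have $\rho R=\lambda_*^{-1}I$, and on $\ker G_{22}^T$ we have $\tilde R/\rho=\rho^{-1}I$. By (A.1), each constant is bounded whenever its kernel is nontrivial. Hence $\rho R$, $\tilde R/\rho$ and $RG_{22}^T$ have norm $O(1)$.

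Each trace in (2.2) is an explicit kernel contribution plus a sum, over the positive singular values $s$, of one of
$$\frac{\rho}{s^2+\lambda},\qquad\frac{\lambda_*}{s^2+\lambda},\qquad\frac{\rho^2}{(s^2+\lambda)^2},\qquad\frac{s^2}{(s^2+\lambda)^2}.$$
Replace $s^2+\lambda$ by $\max(s^2+\lambda,c_1)$. For small $c_1$ this leaves the Marchenko–Pastur integrals unchanged, and it changes the sums only on the exceptional event. The resulting functions have bounded variation and bounded Lipschitz constants, uniformly in $\lambda$.

Interlacing with an $n\times d$ Gaussian matrix, (F2) and Gaussian concentration now show that (2.2) holds for $G_{22}$ with error $O(\epsilon_0)$. Apply (F3) conditionally on $G_{22}$. Since $G_{11}$ has norm $O(\epsilon)$ and fixed bilinear forms $O(n^{-1/2})$, the first claim follows.

For the inverses, note that $\rho R\gtrsim(1+\|G_{22}\|^2)^{-1}$ on an invariant subspace of dimension $\gtrsim n$. By (A.1), we may take $\ker G_{22}$ if $c\ge1+\frac1{2K}$, and the whole space otherwise. The same bound holds for $\tilde R/\rho=\lambda_*(G_{22}G_{22}^T+\lambda I)^{-1}$, using $\ker G_{22}^T$ if $c\le1-\frac1{2K}$. Now apply (F1) to the restrictions of $G_{12}$ and $G_{21}^T$ to these subspaces. ∎

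### A.4 Step 4: Prove stability uniformly in the spike

**Lemma 3.** *Let $a\ge1$. Suppose $\mathcal A\succeq\rho I+P/a$, $\mathcal B\succeq\lambda_*I+Q/a$ and $\|\mathcal A\|,\|E_3\|\le a$. Let $(\alpha,b)$ solve (A.2) with its right side replaced by $g=(g_1,g_2)\in\operatorname{ran}P\times\operatorname{ran}Q$. Then*
$$\sqrt\rho\,|\alpha|+|P\alpha|+|H^{1/2}b|\le Ca^2|g|.$$

*Proof.* Multiply the two equations by $\alpha^T$ and $b^T$ and subtract. The terms containing $M$ cancel, leaving
$$\mathcal E:=\alpha^T\mathcal A\alpha+b^T\mathcal Bb=(P\alpha)^Tg_1-(Qb)^Tg_2\le\sqrt{a\mathcal E}\,|g|.$$
Thus $\mathcal E\le a|g|^2$. It follows that $\sqrt\rho|\alpha|$, $|P\alpha|$, $|Qb|$, $\sqrt{\lambda_*}|b|$ and $|\mathcal A\alpha|$ are each at most $a|g|$. The first equation then gives $|Mb|\le(1+a+a^2)|g|$. ∎

**Proposition 1.** *We have $\hat\beta=\bar\beta+\Delta+b_2$, with $\Delta\in\mathcal U$ and $b_2\in\mathcal U^\perp$, and the following hold.*

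1. *$\sqrt\rho|\alpha-\bar\alpha|+|H^{1/2}\Delta|=O(\epsilon\sqrt L)$.*
2. *$\theta^TH^{1/2}\Delta=O(\epsilon_0\sqrt L)$ for each fixed unit vector $\theta$.*
3. *$|b_2|^2=\frac{\chi}{1-\chi}L+O(\epsilon_0L)$.*
4. *Given $\Delta$ and $|b_2|$, the direction of $b_2$ is uniform in $\mathcal U^\perp$.*

*Proof.* Put $\Delta=b_1-\bar b$ and
$$E(z_1,z_2)=\big(-P(E_1z_1+E_3z_2),\ Q(E_2z_2-E_3^Tz_1)\big).$$
The pair $(\alpha-\bar\alpha,\Delta)$ solves (A.2) with right side $E\bar z$. By Lemma 2, Lemma 3 applies with $a=O(1)$. This proves (1). Since $Q\preceq H$, it also gives $|z-\bar z|=O(\epsilon\sqrt L)$.

The same pair solves the system with $E_1=E_2=E_3=0$ and right side $Ez=E\bar z+O(\epsilon^2\sqrt L)$. By Lemma 3, the map from this right side to $(P(\alpha-\bar\alpha),H^{1/2}\Delta)$ is a fixed linear map of bounded norm. So each fixed unit linear functional of the latter vector is a fixed bilinear form of $E$, up to $O(\epsilon^2\sqrt L)$. Lemma 2 bounds it by $O(\epsilon_0\sqrt L)$. This proves (2), and also $\bar z^T(z-\bar z)=O(\epsilon_0L)$.

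For (3), write $|b_2|^2=\frac\chi{1-\chi}|z|^2+z^TE_4z$. We have just shown that $|z|^2=L+O(\epsilon_0L)$. Also $z^TE_4z=\bar z^TE_4\bar z+O(\epsilon^2L)=O(\epsilon_0L)$.

Finally, the law of $X$ is invariant under rotations of $\mathcal U^\perp$, which gives (4). ∎

### A.5 Step 5: Assemble the risk

Let $o=y'-X'\bar\beta$, so that $|o|^2\le\bar{\mathcal R}$. Then
$$\mathcal R(\hat\beta)-\mathcal R(\bar\beta)=-2o^TX'(\Delta+b_2)+\Delta^TT\Delta+2\Delta^TTb_2+b_2^TTb_2.$$
We have $T\preceq\Lambda\bar tH$ and $\bar tL\lesssim\bar{\mathcal R}$. On $\mathcal U^\perp$, $H=(1+\lambda_*)I$. Hence the compression $T_\perp$ of $T$ to $\mathcal U^\perp$ satisfies $\|T_\perp\|\lesssim\Lambda\bar t$ and $\|T_\perp\|_F^2\lesssim n\Lambda\bar t^{\,2}$. In particular $\Lambda\gtrsim1$.

Proposition 1 and the moments of a uniform direction give
$$o^TX'\Delta=O(\epsilon_0\sqrt\Lambda\,\bar{\mathcal R}),\qquad o^TX'b_2=O(\sqrt{\Lambda/n}\,\bar{\mathcal R}),$$
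$$\Delta^TT\Delta+2\Delta^TTb_2=O(\epsilon^2\Lambda\bar{\mathcal R}),$$
$$b_2^TTb_2=\bar t\,\tfrac{\chi}{1-\chi}L+O\big((\epsilon_0+\sqrt{\Lambda/n})\bar{\mathcal R}\big).$$
Adding these proves the theorem for $\lambda>0$.

As $\lambda\downarrow0$, the quantities $\hat\beta$, $\bar\beta$, $\chi$ and $\Lambda$ converge to their values at zero. The constants are uniform in $\lambda$, so Fatou's lemma gives the case $\lambda=0$. ∎

## B Proof of Theorem 2 (Two-Layer Network)

Asymptotic notation in this appendix is in probability. Stack the training and test inputs in $X=(X_1;X_2)\in\mathbb R^{2n\times p}$, and stack $F$ and $y=(y^{(1)};y^{(2)})$ likewise. Write $x_i=\varrho_ix_i^\circ$ with $|x_i^\circ|=\sqrt p$, and put $u_j=\eta\zeta_j$. Then $\max_i|\varrho_i-1|\le n^{-1/2+o(1)}$. By (4.2), $\max_j|u_j|\le n^{-\delta}$ for some $\delta>0$.

### B.1 Step 1: Separate the bulk from the spikes

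The vector $(\hat y(x_i))_{i\le n}$ has norm $O(1)$. Dropping it changes $w_j^+$ by $O(|u_j|/\sqrt n)$, uniformly in $j$, and so changes $F$ by $o(\sqrt n)$ in Frobenius norm. We may therefore take
$$w_j^+=w_j+u_jg(w_j),\qquad g(w)=\frac1n\sum_{i\le n}y_i\sigma'(w^Tx_i)x_i.$$

We have $\sup_w|g(w)|=O(1)$ and $\sup_w\|\nabla g(w)\|\le n^{o(1)}$. Once the $i$th summand is removed, $g(w)$ is independent of $x_i$. Hence $x_i^Tg(w)$ has bounded moments of all orders, and $\mathbb E_w\max_i|x_i^Tg(w)|^2\le n^{o(1)}$. The same holds for $w^Tx_i^\circ$.

Consider
$$\xi(w,u)=\sigma\big(X(w+ug(w))\big)-\sigma(X^\circ w).$$
Since $\sigma'$ and $\sigma''$ are bounded, both $\sup_w|\xi|^2$ and $\mathbb E_w\|\nabla_w\xi\|^2$ are at most $n^{1+o(1)}(u^2+1/n)$. The Poincaré inequality on the sphere gives $\|\operatorname{Cov}_w\xi\|\le n^{o(1)}(u^2+1/n)$.

For independent vectors $z_j\in\mathbb R^{2n}$ (Tropp, 2016),
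$$\mathbb E\Big\|\sum_jz_jz_j^T\Big\|\le2\Big\|\sum_j\mathbb Ez_jz_j^T\Big\|+C\log n\ \mathbb E\max_j|z_j|^2.$$
So the matrix with columns $\xi(w_j,u_j)-\mathbb E_w\xi(w,u_j)$ has norm $o(\sqrt n)$.

Next expand $\mathbb E_w\sigma(x_i^T(w+ug(w)))$ in $u$ to order $\ell$. The coefficient of $u^k/k!$ is
$$s_{ik}=\mathbb E_w\big[\sigma^{(k)}(w^Tx_i)\,(x_i^Tg(w))^k\big].$$
The remainder has squared Frobenius norm $O(n\sum_ju_j^{2\ell+2})$, which is $o(n)$ by (4.2). We obtain
$$F/\sqrt n=B+\mathbf SDU^T+o(1)\quad\text{in operator norm}. \tag{B.1}$$
The matrices here are as follows.

* $B$ has the columns $(\sigma(X^\circ w_j)-\mathbb E_w\sigma(X^\circ w))/\sqrt n$.
* $\mathbf S_{i0}=\sqrt{d/n}\,s_{i0}$, and $\mathbf S_{ik}=s_{ik}/\sqrt n$ for $1\le k\le\ell$.
* $D$ is diagonal, with entries $1$ and $\eta^kd^{(1-k)/2}/k!$.
* $U_{jk}=(\sqrt d\zeta_j)^k/\sqrt d$, so that $U^TU\to\Gamma\succ0$.

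Given the data, the columns of $B$ are i.i.d., centered and $O(n^{-1/2})$-sub-Gaussian. Hence $\|B\|=O(1)$.

### B.2 Step 2: Identify the scores

Let $v=X_1^Ty^{(1)}/n$. Put $\tilde y_i=y_i$ on training points and $\tilde y_i=0$ on test points, and let $S_i=\mu_1(x_i^Tv-\phi\tilde y_i)$. We claim that, in $L^2$,
$$s_{ik}-\pi_k(S_i,\tilde y_i)\to0\quad(k\ge1),\qquad \sqrt d\,\big(s_{i0}-\mu_2(\varrho_i-1)\big)\to0. \tag{B.2}$$

For the second claim, Taylor-expand $\mathbb E_w\sigma(\varrho_iw^Tx_i^\circ)$ at $\varrho_i=1$. The derivative tends to $\mathbb EG\sigma'(G)=\mu_2$. The constant term is $O(1/p)$, because the average over $\varrho_i$ equals $\mathbb E\sigma(G)=0$.

For the first claim, let $g^\perp(w)$ be $g(w)$ with $\sigma'$ replaced by $\sigma'-\mu_1$ and the $i$th summand removed. Then
$$x_i^Tg(w)=S_i+\phi\tilde y_i\sigma'(w^Tx_i)+x_i^Tg^\perp(w)+o(1).$$
Suppose $\psi,\psi'$ have bounded moments and depend only on the label noise and on boundedly many projections of $x$. Splitting off those projections gives
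$$\Big\langle\frac1n\sum_l\psi_lx_l,\frac1n\sum_l\psi'_lx_l\Big\rangle=\langle\mathbb E\psi x,\mathbb E\psi'x\rangle+\phi\,\mathbb E\psi\psi'+o(1).$$

Take independent copies $w,w'$, and use $\mathbb Ey=0$ and $\mathbb E\sigma'(G)=\mu_1$. This identity and the law of large numbers show that $w,w',g^\perp(w),g^\perp(w')$ are asymptotically orthogonal to one another, to $w_*$, and to $v$ with its $i$th summand removed. Their squared norms tend to $1,1,\omega,\omega$.

All six vectors are independent of $x_i$. So in the limit, given $(S_i,y_i)$, the integrands defining $s_{ik}$ at $w$ and at $w'$ are independent with mean $\pi_k(S_i,\tilde y_i)$. Their moments are bounded, so $\mathbb E(s_{ik}-\pi_k(S_i,\tilde y_i))^2\to0$. This proves (B.2).

Now resample the radii $\varrho_i$ independently. This changes $X/\sqrt n$, $y/\sqrt n$ and $(S_i)/\sqrt n$ by $o(1)$ in norm. By the moment bounds, it also changes $(\pi_k(S_i,\tilde y_i))/\sqrt n$ by $o(1)$. Thus, up to $o(1)$ errors, we may take the inputs to be Gaussian and independent of the zeroth score.

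Let $\hat w$ be the normalized component of $v$ orthogonal to $w_*$. Apply Lemma 1 to the three queries $w_*$, $y^{(1)}$ and $\hat w$. We get
$$v=\mathbb E[yG_*]\,w_*+\sqrt{\phi Y}\,\hat w+o(1).$$
Moreover, $X_1\hat w$ equals $\sqrt{\phi/Y}\,y^{(1)}$ plus an independent standard Gaussian vector, up to $o(\sqrt n)$.

Consequently, the empirical second moments of $y_i$, $x_i^Tw_*$, $x_i^T\hat w$ and the scores converge. On the training set their limits are those of the variables appearing in $f_{trn}$, and on the test set those in $f_{tst}$.

Since $\mu_k\ne0$, the variable $\pi_k(S,y)$ has degree exactly $k$ in $G_1$. The limiting Gram matrix of the training scores $1,\dots,\ell$ is therefore positive definite. So the quadratic problem in Theorem 2 is strictly convex, and its solution is continuous in $(1/D_k)_k$.

### B.3 Step 3: Reduce to bounded spikes

For $0\le t\le1$, let $\Omega_t=\operatorname{diag}(I_n,tI_n)$ and
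$$\Phi(t)=\min_\beta\ \tfrac1n|\Omega_t^{1/2}(y-F\beta)|^2+\lambda|\beta|^2.$$
Then $\mathcal L_{te}=\Phi'(0)$.

Write $F=(F_1;F_2)$. By (B.1) and the positive definite Gram matrix, with probability tending to one,
$$|DU^T\beta|+|F_2\beta|/\sqrt n\le C\big(|F_1\beta|/\sqrt n+|\beta|\big)\quad\text{for all }\beta, \tag{B.3}$$
where $C$ does not depend on $D$. If $e_t$ is the test residual at the minimizer, then $\Phi'(t)=|e_t|^2/n$ and
$$\Phi''(t)=-\tfrac2n\,e_t^TF_2(F^T\Omega_tF+n\lambda I)^{-1}F_2^Te_t.$$
So (B.3) gives $|\Phi'|+|\Phi''|\le C$.

The minimizers are bounded, so deleting the $o(1)$ term in (B.1) changes $\Phi$ by $o(1)$. Next replace each diverging entry of $D$ by a large constant $D_*$. At a minimizer of either problem, $DU^T\beta$ is bounded by (B.3). Its value can be reproduced in the other problem by moving $\beta$ a distance $O(1/D_*)$ within the column space of $U$.

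Thus $\Phi$ changes by $O(1/D_*)$, and the bound on $\Phi''$ shows that $\Phi'(0)$ changes by $O(D_*^{-1/2})$. By the continuity noted in Step 2, it suffices to treat bounded $D$.

### B.4 Step 4: Average over the neurons

**Lemma 4.** *Let $z_1,\dots,z_d$ be i.i.d. vectors of dimension $O(d)$, and let $\mathsf K=d\,\mathbb Ez_1z_1^T$. Suppose that $\|\theta^Tz_1\|_{L^4}\le Cd^{-1/2}$ for unit $\theta$, and that $\sup_{\|A\|\le1}\operatorname{Var}(z_1^TAz_1)\to0$. Let $\kappa$ solve $d(1-\lambda/\kappa)=\operatorname{Tr}\mathsf K(\mathsf K+\kappa I)^{-1}$. Then, for deterministic bounded $\theta$,*
$$\lambda\,\theta^T\Big(\sum_jz_jz_j^T+\lambda I\Big)^{-1}\theta-\kappa\,\theta^T(\mathsf K+\kappa I)^{-1}\theta\to0.$$

*Proof.* This is the standard leave-one-out argument. Let $R$ be the resolvent, and $R_-$ the resolvent without $z_1$. The Sherman–Morrison formula and the Efron–Stein inequality show that $\theta^TR\theta$ and $\operatorname{Tr}(\mathsf KR_-)/d$ have variance $O(1/d)$. Also $\|\mathbb ER-\mathbb ER_-\|=O(1/d)$.

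Hence $z_1^TR_-z_1-\delta\to0$ in $L^2$, where $\delta=\mathbb E\operatorname{Tr}(\mathsf KR_-)/d$. By Hölder's inequality,
$$I-\lambda\mathbb ER=d\,\mathbb E\frac{z_1z_1^TR_-}{1+z_1^TR_-z_1}=\frac{\mathsf K\,\mathbb ER}{1+\delta}+o(1)$$
in operator norm. With $\tilde\kappa=\lambda(1+\delta)$, this says $\lambda\mathbb ER=\tilde\kappa(\mathsf K+\tilde\kappa I)^{-1}+o(1)$.

Taking the trace against $\mathsf K/d$ gives $1-\lambda/\tilde\kappa-\frac1d\operatorname{Tr}\mathsf K(\mathsf K+\tilde\kappa I)^{-1}=o(1)$. The left side has derivative at least $\lambda/\tilde\kappa^2$ in $\tilde\kappa$, so $\tilde\kappa=\kappa+o(1)$. ∎

Given the data, the columns of $\Omega_t^{1/2}(B+\mathbf SDU^T)$ satisfy these hypotheses. For the bulk this follows from concentration and the Poincaré inequality on the sphere. The spike part of a column has norm $O(d^{-1/2})$ in $L^4$.

We use the kernel linearization of Mei and Montanari (2022). For $O(p)$ independent uniform points on the sphere of radius $\sqrt p$,
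$$\big\|\operatorname{Cov}_w\sigma(X^\circ w)-\mu_1^2X^\circ X^{\circ T}/p-(\mathbb E\sigma(G)^2-\mu_1^2)I\big\|\to0.$$
Since $B$ is centered and independent of $U$, we get $\mathsf K=\Omega_t^{1/2}\Psi\Psi^T\Omega_t^{1/2}+o(1)$, where
$$\Psi=\big(\sqrt{a_1/n}\,X,\ \ \mathbf SD\Gamma^{1/2},\ \ \sqrt{a_0}\,I_{2n}\big).$$
All these matrices are bounded, so we may use the resampled inputs and polynomial scores of Step 2. Lemma 4 gives $\Phi(t)-\bar\Phi(t)\to0$ for each $t$, where
$$\bar\Phi(t)=\min_\psi\ |\Omega_t^{1/2}(y/\sqrt n-\Psi\psi)|^2+\kappa_t|\psi|^2.$$
Here $\kappa_t$ solves the equation of Lemma 4, from which the finite-rank part may be dropped.

By the implicit function theorem, $\kappa_t$ has two bounded derivatives, and hence so does $\bar\Phi$. Therefore
$$\mathcal L_{te}=\bar\Phi'(0)+o(1)=|y^{(2)}/\sqrt n-\Psi_2\hat\psi|^2+\dot\kappa_0|\hat\psi|^2+o(1), \tag{B.4}$$
where $\hat\psi$ is the minimizer at $t=0$ and $\Psi_2$ consists of the test rows.

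Let $\mathsf K_{il}$ be the blocks of $a_1XX^T/n+a_0I$. Differentiating the equation for $\kappa_t$ gives
$$\dot\kappa_0=\frac{\operatorname{Tr}\mathsf K_{22}-\operatorname{Tr}\mathsf K_{21}(\mathsf K_{11}+2\kappa_0I)(\mathsf K_{11}+\kappa_0I)^{-2}\mathsf K_{12}}{d-\operatorname{Tr}\mathsf K_{11}^2(\mathsf K_{11}+\kappa_0I)^{-2}}.$$
Averaging over the independent matrix $X_2$ and applying the Marchenko–Pastur law to $X_1$ yields $\kappa_0\to\kappa$ and $\dot\kappa_0\to\kappa'$.

### B.5 Step 5: Apply the dependent-spike formula

Write $\psi=(\beta/\sqrt{a_1},\psi_3)$, where $\psi_3$ multiplies the identity block of $\Psi$. Eliminating $\psi_3$ at $t=0$ leaves ridge regression for $\beta$. Its labels are $y^{(1)}/\sqrt n$, its penalty is $\lambda'+o(1)$, and its design is
$$\big(X_1/\sqrt n,\ \ \mathbf S_1D\Gamma^{1/2}/\sqrt{a_1}\big),$$
where $\mathbf S_1$ consists of the training rows. Let $\hat\beta$ be the solution and $e$ the residual. Then $\hat\psi_3$ vanishes on the test coordinates, and
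$$|\hat\psi|^2=\frac{|\hat\beta|^2}{a_1}+\frac{a_0|e|^2}{(a_0+\kappa)^2}+o(1). \tag{B.5}$$

This design belongs to the model of Section 3. Pad $X_1/\sqrt n$ with $\ell+1$ Gaussian columns and query each of them. Make the three queries of Step 2, and let $Z$ replace the padded columns by the score columns. Then $\beta_0=0$, $I-P$ projects onto $y^{(1)}$, and $MQ=0$.

It follows that $\bar\beta=(\theta_1w_*+\theta_2\hat w,\ \sqrt{a_1}\,\Gamma^{-1/2}D^{-1}q)$ for some $\theta_1,\theta_2,q$. By Step 2, problem (4.1) converges to the quadratic problem of Theorem 2, with $|\bar\beta|^2\to N$.

Proposition 1 gives $\hat\beta=\bar\beta+b_2+o(1)$, where $b_2$ is orthogonal to $w_*$, $\hat w$ and the padded coordinates, and $|b_2|^2\to V$. Hence $|\hat\beta|^2\to N+V$. By the law of large numbers on the test set, the first term of (B.4) tends to $\mathbb Ef_{tst}^2+V$.

It remains to find $|e|^2$. The normal equations and Proposition 1(1) give
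$$|e|^2+\lambda'|\hat\beta|^2=\rho\,y_0^T\bar\alpha+o(1)\to\rho L+J+\lambda'N,$$
because $y_0^T\bar\alpha$ is the optimal value of (4.1). Using $\lambda'=\rho\lambda_*$ and $\chi(1+\lambda_*)=1-\rho$, we obtain
$$|e|^2\to J+\rho L-\lambda'V=J+\frac{\rho^2L}{1-\chi}.$$
Substituting into (B.5) and (B.4) proves Theorem 2. ∎
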